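# BACKWARD ELIMINATION NEAR THE NOISE LIMIT: BANDLIMITED EXTRAPOLATION WITH ARBITRARY SUPPORT AND RANDOM AMPLITUDES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider the recovery of a sparse vector on a periodic $d$-dimensional grid of $n$ points from its noisy spectrum on an arbitrary band. When the support is known, the tolerable noise is set by the smallest singular value of the corresponding columns. We present a backward elimination algorithm that finds an unknown support, with high probability, at almost the same noise level. The price is a factor $n^{o(1)}$ in noise and a guard band of arbitrarily small fixed width. The support is arbitrary. The amplitudes are assumed independent, with bounded densities and with magnitudes between two positive constants. The algorithm runs in polynomial time for signals and images ($d\le2$), and in quasi-polynomial time for $d\ge3$. A converse, valid for every support, shows that no estimator improves on this guarantee except in the same two losses.

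## 1. INTRODUCTION

Given a matrix $A$, data $y$ and a tolerance $\epsilon$, *best subset selection* is the problem

$$\text{minimize } |\operatorname{supp}u| \quad\text{subject to}\quad \|Au-y\|_2\le\epsilon. \tag{1}$$

It is NP-hard [2]. Harikumar, Couvreur and Bresler [1], [3] showed that greedy backward elimination nevertheless solves it when $A$ has full column rank and the noise is below some $\delta>0$. Their error bound involves only $\sigma_{\min}(A_S)$, the smallest singular value of the columns in the true support $S$. The known explicit value of $\delta$, however, is proportional to the smallest singular value of the *whole* matrix [4]. In bandlimited extrapolation, the first application in [1], that value is tiny, and for an ideal filter it is zero. This raises the question of whether a fast algorithm can find $S$ at noise levels near $\sigma_{\min}(A_S)$.

Existing methods stop well short of this. The stability bounds of Donoho [5] and of Demanet and Nguyen [6] concern the worst support in a class, and come without a fast algorithm. The guarantees for convex programming require separated spikes [7] or positive ones [8]. Subspace methods [9], [10], [11] require that $S$ be resolved by about half of the band in each coordinate. For a rectangular band, this limits the number of spikes to about $2^{-d}$ times the number of measurements. The recent list decoders for Reed–Solomon codes [12], [13] reach the counting limit, but they work over finite fields and do not treat small additive noise. Spatial coupling [14] reaches it stably, with specially designed random matrices and a known signal prior.

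We answer the question for *every* support, up to a guard band and a factor $n^{o(1)}$, provided the amplitudes are random. The spikes may be clustered in any way, and the band may be an interval, a union of intervals, a disk or a limited-angle wedge. The algorithm removes small blocks of neighboring columns rather than single columns.

Three ingredients have precedents. That a vanishing check certifies zeros when amplitudes are generic is the principle of verification decoding [15], [16]. The advance from easy regions into hard ones resembles the decoding wave of [14]. The sets we call cores are a standard construction in submodular optimization [17].

## 2. THE BLOCK ELIMINATION ALGORITHM

Vectors are real functions on $\mathbb Z_N^d$, and $n=N^d$. We write $\|\cdot\|$ for the Euclidean norm and $|j|$ for the cyclic $\ell_\infty$ distance from $j$ to $0$.

A *band* is a set $\Lambda=-\Lambda\subset(\mathbb R/\mathbb Z)^d$. Let $V(\Lambda)$ be the space of vectors whose DFT vanishes at all frequencies $l/N\notin\Lambda$, and let $P_\Lambda$ be the orthogonal projector onto it. Put $\Lambda+\eta=\Lambda+[-\eta,\eta]^d$ and $V_\eta=V([-\eta,\eta]^d)$. For $g\in V_\eta$, pointwise multiplication satisfies

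$$g\,V(\Lambda)\subset V(\Lambda+\eta),\qquad P_\Lambda(gv)=P_\Lambda(g\,P_{\Lambda+\eta}v). \tag{2}$$

The smallest singular value of the columns of $P_\Lambda$ indexed by $S$ is

$$s(\Lambda,S)=\min\{\|P_\Lambda v\|:\ \|v\|=1,\ \operatorname{supp}v\subset S\}.$$

We observe $y=Ax+e$, where $A=P_\Lambda$ and $\|e\|_\infty\le\tau$. The support $S$ of $x$ is an arbitrary fixed non-empty set. For some $B\ge2$ and $D\ge1$ we assume:

**(A)** The amplitudes $x_j$, $j\in S$, are independent, have densities bounded by $D$, and satisfy $1\le|x_j|\le B$.

Their laws may differ and need not be known. The true $x$ lies in the polytope

$$\mathcal S=\{u:\ \|Au-y\|_\infty\le\tau,\ \|u\|_\infty\le B\}.$$

### 2.1. The Algorithm

Fix $0<\eta\le1/4$ and a band $\Lambda_0$ with $\Lambda_0+4\eta\subset\Lambda$. Put $V'=V(\Lambda_0+3\eta)$. The algorithm has an integer parameter $H$. A *window* is a ball of radius $L=\lceil H/\eta\rceil$.

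Let $\Xi$ be the set of columns not yet removed. A block $Z\subset\Xi$ *passes* if $\mathcal S$ has an element supported in $\Xi\setminus Z$. Subsets of a passing block also pass.

Passing means little if the remaining columns can imitate those in $Z$. To measure this, define on $V'$ the positive definite form

$$\langle f,R_Zf\rangle=\|f\|_Z^2=\tau^2\|f\|^2+\sum_{j\in\Xi\setminus Z}f(j)^2+16^{-H}\sum_{j\in Z}f(j)^2,$$

and the *gain*

$$\Phi(Z)=\frac1{4H}\log_2\frac{\det R_\emptyset}{\det R_Z}.$$

For $t\in Z$, the rank-one update formula gives

$$16^{H(\Phi(Z)-\Phi(Z\setminus t))}=1+(1-16^{-H})\max_{0\ne f\in V'}\frac{f(t)^2}{\|f\|_Z^2}. \tag{3}$$

The maximum is at most $16^H$ and increases with $Z$. Hence each column contributes between $0$ and $1$ to $\Phi$, and $\Phi$ is supermodular:

$$\Phi(X)-\Phi(X\setminus T)\ge\Phi(Y)-\Phi(Y\setminus T)\qquad(T\subset Y\subset X). \tag{4}$$

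The *score* of $Z$ at price $a>0$ is

$$M_a(Z)=\max_{Y\subset Z}\,\bigl(\Phi(Y)-a|Y|\bigr).$$

By (4) the maximizers are closed under union. The largest is called $\operatorname{core}_a(Z)$. Its optimality implies

$$\Phi(Y)-\Phi(Y\setminus T)\ge a|T|\qquad(T\subset Y=\operatorname{core}_a(Z)). \tag{5}$$

Lemmas 1–3 below supply constants $K\ge2$ and $a_*\in(0,1)$ that depend only on $d$ and $\eta$. For $0\le k\le2d$ set

$$a_k=3^{k-2d}a_*,\qquad J=\lfloor a_0H/\log_2K\rfloor,\qquad r_k=JH^{d-k/2}.$$

**Block Elimination Algorithm (BEA)**

1. Start from $\Xi=\mathbb Z_N^d$.
2. For each of the $n$ windows $W$, in a fixed order:
   - (a) Let $\mathcal F_0$ be the family of passing subsets of $W\cap\Xi$.
   - (b) For $k=0,\dots,2d-1$, let $\mathcal F_{k+1}$ consist of those $Z\in\mathcal F_k$ whose score $M_{a_k}(Z)$ is within $r_k$ of the largest in $\mathcal F_k$.
   - (c) Remove from $\Xi$ the union of the sets $\operatorname{core}_{a_*}(Z)$, $Z\in\mathcal F_{2d}$.
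3. If Step 2 removed a column, repeat it. Otherwise return $\Xi$ and the least-squares solution $\hat x$ supported in $\Xi$.

### 2.2. Implementation and Computational Cost

There are at most $n+1$ sweeps. Each window needs at most $2^{(2L+1)^d}$ linear programs and as many determinants, all of size $O(n)$. Together with the comparisons of scores, this makes $n^2\,2^{O(H^d)}$ such operations. We state the results for exact arithmetic. Since (3)–(5) remain exact when a basis of $V'$ is rounded, and the other estimates have room for constant factors, polynomially many bits in $n$ and $\log(B/\tau)$ suffice.

For fixed $d,\eta,B,D$ we shall take $H=O(\sqrt{\log n})$. The count is then $n^{2+o(1)}$ for $d=1$, $n^{O(1)}$ for $d=2$, and $\exp O((\log n)^{d/2})$ in general. The constants are large, and we do not claim that the method is practical as it stands.

### 2.3. Optimality of the Algorithm

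The main result is the following.

**Theorem 1** *There is $C=C(d,\eta)$ with the following property. Let $\Lambda_0+4\eta\subset\Lambda$, let $S$ be any non-empty support, and assume (A). Suppose that*

$$C\bigl(\sqrt{\log N}+\log(BD)\bigr)\le H\le\eta N/7,\qquad 0<\tau\le H^{-2H}\,s(\Lambda_0,S). \tag{6}$$

*Then, with probability at least $1-1/n$ over the amplitudes, the BEA returns $\Xi=S$ for every $e$ with $\|e\|_\infty\le\tau$. In that case $\|\hat x-x\|\le\|e\|/s(\Lambda,S)$.*

For fixed $B$ and $D$ and the smallest admissible $H$, the factor $H^{-2H}$ is $n^{-o(1)}$. White Gaussian noise of variance $\sigma^2$ is covered by $\tau=2\sigma\sqrt{\log n}$, except with probability $1/n$.

For example, let $d=1$ and let $\Lambda$ be an interval of length $\beta$, so that there are about $\beta N$ measurements. By Vandermonde's determinant, $s(\Lambda_0,S)>0$ for the largest admissible $\Lambda_0$ whenever $|S|<(\beta-8\eta)N-1$. The theorem therefore reaches nearly one spike per measurement, in any arrangement.

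Some assumption on the amplitudes is necessary. If $p$ divides $N$ and $\beta/2<1/p<\beta$, a comb of period $p$ has well-conditioned columns, yet with equal amplitudes it gives the same data as its shifts.

The noise level in Theorem 1 is essentially the right one for each support separately.

**Theorem 2** *Let $N\ge1/\eta$ and let $S$ be any non-empty support. Let the amplitudes be independent and uniform on $[1,4]$, and let the noise be white Gaussian with variance $\sigma^2>0$. If $\sigma\ge2\eta^{-d/2}s(\Lambda+2\eta,S)$, there is $t\in S$ such that every support estimator errs with probability at least $\frac18\,3^{-\eta^{-d}}$ when the support is $S$, or when it is $S\setminus t$.*

Thus, if any estimator can reliably tell $S$ from its one-point deletions in this model, the BEA finds $S$ from a slightly wider band with noise smaller by a factor $n^{o(1)}$. We do not compare the two at exactly the same band, because $s$ can depend strongly on the band.

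Finally, the threshold $\delta$ for exact solution of (1) is within a polynomial factor of $s(\Lambda_0,S)$ or better, when $B$ and $D$ are fixed.

**Corollary 1** *There is $C'=C'(d,\eta)$ such that the following holds. In the setting of Theorem 1, suppose also that $\|e\|\le\epsilon=\tau\le(nD)^{-C'}s(\Lambda_0,S)$. Then, with probability at least $1-2/n$, every solution of Problem (1) has support $S$, and the BEA returns one.*

This does not conflict with [2], since the matrix is structured and the amplitudes are random.

## 3. PROOFS

Write $s=s(\Lambda_0,S)\le1$. Constants depend only on $d$ and $\eta$. By (6) we may take $H$ as large as needed, and $N\ge6L$.

### 3.1. Narrowband Multipliers

For $1/N\le\zeta\le1/4$ put $q=\lfloor\zeta N\rfloor+1$, and let

$$\varphi_\zeta(j)=\Bigl|\frac1q\sum_{l=0}^{q-1}e^{2\pi ilj/N}\Bigr|^2$$

be the Fejér kernel on $\mathbb Z_N$. Its spectrum lies in $[-\zeta,\zeta]$, and $0\le\varphi_\zeta\le1=\varphi_\zeta(0)$. Moreover

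$$\sum_j\varphi_\zeta(j)\le\frac1\zeta,\qquad \varphi_\zeta(j)\le\frac1{(2\zeta|j|)^2},\qquad \min(\tfrac12,\zeta^2|j|^2)\le1-\varphi_\zeta(j)\le14\zeta^2|j|^2. \tag{7}$$

The first two bounds are standard. The last pair follows from

$$1-\varphi_\zeta(j)=2q^{-2}\sum_{l,l'}\sin^2\bigl(\pi(l-l')j/N\bigr),\qquad \sum_{l,l'}(l-l')^2=q^2(q^2-1)/6.$$

For the lower bound, use $|\sin\pi u|\ge2|u|$ when $|j|\le N/(2q)$, and $\varphi_\zeta(j)\le(q\sin\frac{\pi}{2q})^{-2}\le\frac12$ otherwise.

We write $\varphi_{\zeta,t}\in V_\zeta$ for the $d$-fold tensor product of $\varphi_\zeta$, centered at $t$. The next two lemmas hold with a common constant $K\ge2$.

**Lemma 1** *Suppose each coordinate projection of $T$ has at most $b$ points, where $b\le\eta N$ is an integer. For every $t\in T$ there is $g\in V_\eta$ with $g(t)=1$, $g=0$ on $T\setminus t$, and $\|g\|\le K^b$.*

*Proof.* By taking tensor products, it suffices to treat $d=1$. With $\zeta=\eta/b$, the function

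$$\varphi_{\zeta,t}\prod_{t'\in T\setminus t}(1-\varphi_{\zeta,t'})$$

lies in $V_\eta$, vanishes on $T\setminus t$, and has norm at most $\sqrt{b/\eta}$. The $i$th nearest point of $T\setminus t$ is at distance at least $i/2$ from $t$. By (7), the value at $t$ is at least $\prod_{i\le b}(\eta i/2b)^2\ge(\eta/2e)^{2b}$. Divide by this value. ∎

**Lemma 2** *For every $t\notin S$ there is $f_0\in V(\Lambda_0+\eta)$ with $f_0(t)=1$, $f_0=0$ on $S$, and $\|f_0\|\le K/s$.*

*Proof.* Since $s>0$, the band $\Lambda_0$ contains some frequency $l/N$. Put $\chi(j)=\cos(2\pi l\cdot(j-t)/N)$ and $\varphi=\varphi_{\eta,t}$. Then $1-\varphi\ge\eta^2$ on $S$.

By the definition of $s$, any $z\in\mathbb R^S$ is interpolated by an element of $V(\Lambda_0)$ of norm at most $\|z\|/s$. Let $F$ interpolate $\chi\varphi/(1-\varphi)$ in this way, so that $\|F\|\le\eta^{-2-d/2}/s$. Take $f_0=\chi\varphi-(1-\varphi)F$. ∎

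### 3.2. A Removable Block Always Exists

The function $f_0$ may be enormous on columns already removed, but there it is charged only at the noise level $\tau$. We therefore look for a block where $f_0$ is large relative to the *remaining* columns. This is why the tolerance does not deteriorate as elimination proceeds.

**Lemma 3** *There is a constant $a_*\in(0,1)$ such that, whenever $S\subsetneq\Xi$, some window $W$ has $\operatorname{core}_{a_*}((W\cap\Xi)\setminus S)\ne\emptyset$.*

*Proof.* Apply Lemma 2 at a point of $\Xi\setminus S$ and rescale so that $\max_\Xi|f_0|=1$. Then still $\|f_0\|\le K/s$. The level sets

$$Y_i=\{j\in\Xi:\ |f_0(j)|>2^{-iH}\}$$

are disjoint from $S$. They are empty for $i\le0$, and $Y_1\neq\emptyset$.

Let $b=\lfloor cH\rfloor$, where the constant $c\in(0,1)$ is so small that $K^b\le2^{H/8}$ and $(1-c^2)^d\ge2^{-1/8}$. A *box* is a cube with $b$ points per side. There is a constant $C_1\ge1$ such that, for all $k\ge0$, a ball of radius $2^kL$ is covered by $C_12^{dk}$ boxes. Put $\Gamma=2^{d+2}C_1$.

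*Choice of the block.* Choose a box $Q$ and an integer $i$ that maximize $\Gamma^{-i}|Y_i\cap Q|$, and let $\mu=|Y_i\cap Q|\geq 1$. Comparison with $i=1$ gives $\Gamma^{i-1}\le b^d$, so $2^i\le2H$.

Fix $z\in Q$, let $W_k$ be the ball of radius $2^kL$ about $z$, and define

$$W=W_0,\qquad Z=Y_{i+1}\cap W,\qquad E=\bigcup_{k\ge1}(Y_{i-k}\cap W_k).$$

By maximality,

$$|Z|\le C_1\Gamma\mu,\qquad |E|\le\sum_{k\ge1}C_12^{dk}\Gamma^{-k}\mu\le\mu/2.$$

*Localization.* Let $w=(\varphi_{\eta/H,z})^H\in V_\eta$. By (7), $w\ge2^{-H/8}$ on $Q$, and $w\le4^{-kH}$ outside $W_{k-1}$. The function $F=2^{iH}f_0w$ has four properties.

- $|F|\ge2^{-H/8}$ on $Y_i\cap Q$.
- $|F|\le2^H$ on $Z\setminus E$, because these points are not in $Y_{i-1}$.
- $|F|\le2^{-H}$ on $\Xi\setminus(Z\cup E)$. Inside $W$ such points are not in $Y_{i+1}$. In $W_k\setminus W_{k-1}$ they are not in $Y_{i-k}$, so $|F|\le2^{kH}4^{-kH}$.
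- $\tau\|F\|\le K(2H)^HH^{-2H}\le2^{-H}$, by (6).

*Many test functions.* Take $g_t$, $t\in Y_i\cap Q$, from Lemma 1 with $T=Q$. For $\alpha\in\mathbb R^{Y_i\cap Q}$ put

$$g_\alpha=\sum_t\alpha_tg_t/F(t),\qquad f_\alpha=Fg_\alpha\in V'.$$

Then $f_\alpha=\alpha$ on $Y_i\cap Q$, and $\|g_\alpha\|\le2^{H/4}\sqrt\mu\,\|\alpha\|$. The conditions $f_\alpha=0$ on $E$ leave a subspace of dimension at least $\mu/2$. On that subspace the four properties, together with $\mu\le H^d$, give

$$\|f_\alpha\|_Z^2\le2\cdot4^{-H}\|g_\alpha\|^2\le2^{-H}\|\alpha\|^2\le2^{-H}\|f_\alpha\|_\emptyset^2 .$$

By the Courant–Fischer theorem, at least $\mu/2$ eigenvalues of $R_Z^{-1}R_\emptyset$ are at least $2^H$. The others are at least $1$. Hence $\Phi(Z)\ge\mu/8>a_*|Z|$, where $a_*=1/(9C_1\Gamma)$. Since $Z\subset(W\cap\Xi)\setminus S$, the latter set has positive score, and its core is not empty. ∎

### 3.3. Blocks That Contain Spikes

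**Lemma 4** *Fix $\Xi\supset S$, a window $W$, and $X\subset W\cap\Xi$ with $T=X\cap S\ne\emptyset$.*

1. *If $|T|\le J$ and $\Phi(X)-\Phi(X\setminus t)\ge a_0$ for some $t\in T$, then $X$ does not pass.*
2. *If $\Phi(X)-\Phi(X\setminus T)\ge a_0|T|$, then the probability that $X$ passes for some admissible $e$ is at most $2^{-a_0H|T|}$.*

*Proof.* Suppose $u\in\mathcal S$ is supported in $\Xi\setminus X$, and let $v=x-u$. Then $v$ is supported in $\Xi$ and equals $x$ on $X$. Also $\|v\|_\infty\le2B$ and $\|Av\|_\infty\le2\tau$.

For $f\in V'$ and $g\in V_\eta$, (2) gives $\langle fg,v\rangle=\langle fg,Av\rangle$. Moving the terms in $\Xi\setminus X$ to the right and applying the Cauchy–Schwarz inequality, we obtain

$$\Bigl|\sum_{j\in T}f(j)g(j)x_j\Bigr|\le4B\,\|g\|\,\|f\|_X. \tag{8}$$

*Part 1.* By (3) there is $f\in V'$ with $f(t)=1$ and $\|f\|_X\le2\cdot4^{-a_0H}$. Take $g$ from Lemma 1, so that $\|g\|\le K^J\le2^{a_0H}$. Then (8) yields $|x_t|\le8B\,2^{-a_0H}<1$, contrary to (A).

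*Part 2.* Take $g=2^d\varphi_{1/(6L),z}$, where $z$ is the center of $W$. By (7), $g\ge1$ on $W$ and $\|g\|^2\le(24L)^d$. Put $\kappa=4B\|g\|$ and $\xi=(g(j)x_j)_{j\in T}$, and note that $\|\xi\|\le\kappa$.

Let $\Pi:V'\to\mathbb R^T$ be restriction to $T$, and let $G=\Pi R_X^{-1}\Pi^*$. Maximizing (8) over $f$ gives $\xi^{\mathsf T}G\xi\le\kappa^2$. Thus $\xi$ lies in the ellipsoid

$$\xi^{\mathsf T}(I+G)\xi\le2\kappa^2,$$

which depends on neither the amplitudes nor the noise. Since $R_{X\setminus T}=R_X+(1-16^{-H})\Pi^*\Pi$,

$$\det(I+G)\ge\det R_{X\setminus T}/\det R_X\ge16^{a_0H|T|}.$$

The ellipsoid therefore has volume at most $(3\kappa\,4^{-a_0H})^{|T|}$. The density of $\xi$ is at most $D^{|T|}$, and $3\kappa D\le2^{a_0H}$ by (6). ∎

### 3.4. Proof of Theorem 1

When $d\ge2$, Lemma 4 is too weak for a union bound over all subsets of a window. Step 2(b) repairs this. Each round forces the surviving blocks to contain almost all of a fixed set, which leaves fewer cases to count in the next round.

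**Lemma 5** *Fix $\Xi\supset S$ and a window $W$, and let $Z_0=(W\cap\Xi)\setminus S$. With probability at least $1-n^{-4}$, for every admissible $e$, Steps 2(a)–(c) remove exactly $\operatorname{core}_{a_*}(Z_0)$.*

*Proof.* The sets $Y_k^*=\operatorname{core}_{2a_k}(Z_0)$ are deterministic. For $0\le k<2d$, call $X\subset W\cap\Xi$ *$k$-bad* if $m=|X\cap S|$ satisfies

$$m>r_{k+1},\qquad \Phi(X)-\Phi(X\setminus S)\ge a_0m,\qquad |X\,\triangle\,Y_k^*|\le4m\sqrt H/a_0. \tag{9}$$

For given $k$ and $m$ there are at most $(|W|+1)^{4m\sqrt H/a_0}\le2^{a_0Hm/2}$ such sets, since $|W|=O(H^d)$. By Part 2 of Lemma 4, the probability that some bad set passes is at most

$$2d\sum_{m>J}2^{-a_0Hm/2}\le2d\cdot2^{-a_0HJ/2}\le n^{-4}.$$

The last step uses $H\ge C\sqrt{\log N}$.

Assume that no bad set passes. We prove by induction that, for $0\le k\le2d$,

$$Z_0\in\mathcal F_k,\qquad |S\cap\operatorname{core}_{a_k}(Z)|\le r_k\quad\text{for all }Z\in\mathcal F_k. \tag{10}$$

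For $k=0$ this holds because $x\in\mathcal S$ and $r_0\ge|W|$. Assume (10) for some $k<2d$, and write $a=a_k$ and $Y^*=Y_k^*$.

*Surviving blocks contain most of $Y^*$.* Let $Z\in\mathcal F_k$ and $Y'=\operatorname{core}_a(Z)\setminus S$. Each column contributes at most $1$ to $\Phi$, so

$$M_a(Z)\le\Phi(Y')-a|Y'|+r_k.$$

By (4) and (5), $\Phi(Y'\cup Y^*)-\Phi(Y')\ge2a|Y^*\setminus Y'|$. Since $Y'\cup Y^*\subset Z_0$, it follows that

$$M_a(Z)\le M_a(Z_0)+r_k-a|Y^*\setminus Z|. \tag{11}$$

In particular $Z_0\in\mathcal F_{k+1}$. Every $Z\in\mathcal F_{k+1}$ has $M_a(Z)\ge M_a(Z_0)-r_k$, and so (11) gives $|Y^*\setminus Z|\le2r_k/a$.

*Their next cores contain little else.* Let $Z\in\mathcal F_{k+1}$, and put

$$Y=\operatorname{core}_{3a}(Z),\qquad m=|Y\cap S|,\qquad U=Y\setminus(Y^*\cup S).$$

Using (5), then (4), then the optimality of $Y^*$ in $Z_0$, we get

$$3a|U|\le\Phi(Y)-\Phi(Y\cap Y^*)\le m+\Phi(Y^*\cup U)-\Phi(Y^*)\le m+2a|U|.$$

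Hence $|U|\le m/a$.

Now $X=(Y^*\cap Z)\cup Y$ passes, being a subset of $Z$. It has $X\cap S=Y\cap S$, and $\Phi(X)-\Phi(X\setminus S)\ge3am$ by (4) and (5). Also

$$|X\,\triangle\,Y^*|\le 2r_k/a+m/a+m.$$

If $m>r_{k+1}=r_k/\sqrt H$, then $X$ satisfies (9), a contradiction. This proves (10).

*The last round.* At $k=2d$, every set $Y=\operatorname{core}_{a_*}(Z)$ with $Z\in\mathcal F_{2d}$ passes and meets $S$ in at most $J$ points. By (5) and Part 1 of Lemma 4, $Y\subset Z_0$.

By (4) and (5), adjoining $Y$ to $\operatorname{core}_{a_*}(Z_0)$ does not lower $\Phi(\cdot)-a_*|\cdot|$. Since the core is the largest maximizer, $Y\subset\operatorname{core}_{a_*}(Z_0)$. As $Z_0\in\mathcal F_{2d}$, the union removed in Step 2(c) is exactly $\operatorname{core}_{a_*}(Z_0)$. ∎

To prove Theorem 1, consider the ideal run that removes $\operatorname{core}_{a_*}((W\cap\Xi)\setminus S)$ at each step. It depends on $S$, but not on the amplitudes or the noise. It never removes a point of $S$, and by Lemma 3 it stops only at $\Xi=S$.

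The ideal run has at most $n(n+1)$ steps, and Lemma 5 applies to each. Hence, with probability at least $1-1/n$, the BEA follows it for every admissible $e$. The error bound is the usual one for least squares on $S$. ∎

### 3.5. Proof of Theorem 2

We first construct a nearly invisible vector with bounded $\ell_1$ norm. Write $P=P_{\Lambda+2\eta}$, $s_1=s(\Lambda+2\eta,S)$ and $\varphi_j=\varphi_{\eta,j}$. Let $v$ be a unit vector supported in $S$ with $\|Pv\|=s_1$. By (7),

$$\sum_j\|\varphi_jPv\|^2\le\eta^{-d}s_1^2\sum_jv_j^2.$$

So some $j$ has $v_j\ne0$ and $\|\varphi_jPv\|\le\eta^{-d/2}s_1|v_j|$. By (2), $v'=\varphi_jv$ satisfies

$$\|P_{\Lambda+\eta}v'\|\le\eta^{-d/2}s_1\|v'\|_\infty.$$

Let $t\in S$ maximize $|v'|$, and put $z=\varphi_tv'/v'(t)$. Then $z$ is supported in $S$ and, by (2) again,

$$z_t=1,\qquad \|z\|_\infty\le1,\qquad \|z\|_1\le\eta^{-d},\qquad \|Az\|\le\sigma/2.$$

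Draw $x'$ from the model with support $S\setminus t$. Draw $\theta$ independently and uniformly from $[1,2]$, and put $x=x'+\theta z$. Let $\mathcal E$ be the event that $x_j\in[1,4]$ for all $j\in S$. Then

$$\Pr(\mathcal E)\ge\prod_{j\in S\setminus t}(1-\tfrac23|z_j|)\ge3^{-\|z\|_1}.$$

The map $(x',\theta)\mapsto x$ has Jacobian $1$. So, on $\mathcal E$, the density of $x$ is at most $3$ times that of the model with support $S$.

Since $\|Ax-Ax'\|\le\sigma$, the two laws of the data are within $1/2$ in total variation. The conditional error probabilities of any estimator at $x$ and at $x'$ therefore sum to at least $1/2$. Averaging over $\mathcal E$ gives

$$3\Pr\nolimits_S(\text{error})+\Pr\nolimits_{S\setminus t}(\text{error})\ge\tfrac12\,3^{-\eta^{-d}}.\qquad∎$$

### 3.6. Proof of Corollary 1

Fix $S'\ne S$ with $|S'|\le|S|$. Put $T=S\setminus S'$ and $m=|T|\ge1$, so that $|S'\setminus S|\le m$.

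Let $\gamma=\eta^2/10$. By (7) there is a constant integer $R$ with $\sum_{|j|\ge R/2}\varphi_{\eta,0}(j)\le\gamma$. Greedily choose $T'\subset S'\setminus S$ with mutual distances at least $R$ and with $|T'|\ge c|S'\setminus S|$, where $c=(2R)^{-d}$.

By diagonal dominance, there are coefficients with $|\lambda_t-1|\le2\gamma$ such that

$$\psi=1-\sum_{t\in T'}\lambda_t\varphi_{\eta,t}\in V_\eta$$

vanishes on $T'$. Off $T'$ we have $1\ge\psi\ge1-(1+2\gamma)(1-\eta^2+\gamma)\ge\eta^2/2$.

Suppose $u$ is supported in $S'$ and $\|Au-y\|\le\epsilon$. Then $v=x-u$ satisfies $\|P_{\Lambda_0}(\psi v)\|\le2\epsilon$, by (2). Outside $S$, the vector $\psi v$ is supported on the fixed set $S'\setminus(S\cup T')$, which has at most $(1-c)m$ points. Apply the pseudoinverse of the columns of $P_{\Lambda_0}$ indexed by $S$. This shows that the restriction of $\psi v$ to $S$ is within $2\epsilon/s$ of a fixed subspace of dimension at most $(1-c)m$.

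On $T$ we have $v=x$. So $x_T$ is within $4\epsilon/(\eta^2s)$ of a fixed subspace of $\mathbb R^T$ of codimension $p\ge cm$. By the Cauchy–Binet formula, an orthonormal basis of the orthogonal complement has a $p\times p$ minor of modulus at least $n^{-p/2}$. Conditioning on the amplitudes outside this minor bounds the probability of the event by

$$\bigl(8\epsilon D\sqrt n/(\eta^2s)\bigr)^p.$$

There are at most $n^{3m}$ sets $S'$ for each $m$. For large $C'$ the total probability is therefore at most $1/n$. Outside this event, every feasible vector with at most $|S|$ non-zero entries has support $S$. By Theorem 1, except with a further probability $1/n$, the output $\hat x$ is such a vector. ∎
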